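\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amssymb}

\title[Log-concave variables and the binomial distribution]
{Better-than-average exchangeable log-concave variables and the binomial
distribution, or: How much can the length of an approval ballot vary?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\allowdisplaybreaks
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\newcommand\Q{\mathbb Q}
\newcommand\Var{\operatorname{Var}}
\newcommand\Bin{\operatorname{Bin}}
\newcommand\bbR{\mathbb R}
\newcommand\cL{\mathcal L}
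\newcommand\cC{\mathcal C}
\newcommand\bX{\overline X}
\newcommand\bx{\overline x}
\newcommand\bV{\overline V}
\newcommand\dd{\,\mathrm d}
\newcommand\eqd{\overset{\mathrm d}{=}}
\newcommand\gD{\Delta}
\newcommand\gd{\delta}
\newcommand\gf{\varphi}
\newcommand\indic[1]{\boldsymbol1\{#1\}}

\begin{document}

\begin{abstract}
Suppose that $n$ random numbers have a joint density that is log-concave and
invariant under permutations. We show that the number of them lying above
their mean is at least as concentrated, in the convex order, as the variable
$1+\Bin(n-2,p)$ with the same expectation. In fact, for every $p$ the two
distribution functions cross at most once. The largest possible variance in
this class is asymptotically $n/4$, and the smallest is of order $n^{2/3}$.
For independent uniform or normal numbers, comparisons of this kind follow
from log-concavity properties of the distribution of the count. We show that
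this distribution is not log-concave in general, even for independent numbers.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

Let $X=(X_1,\dots,X_n)$ be a random vector with a density, where $n\ge3$. Write
$\bX:=\frac1n\sum_{i=1}^nX_i$ and
\begin{align}\label{wn}
W_n:=\#\{i\le n: X_i>\bX\},
\end{align}
so that $1\le W_n\le n-1$ almost surely. Janson and Smith \cite{JS}
interpret $W_n$ as the number of candidates approved by an uninformed voter
(see Section~\ref{Svoting}). They prove that $W_n$ has an Eulerian distribution
when the $X_i$ are independent and uniform on $[0,1]$. Its variance is then
$n/12$, only a third of the variance of the number of $X_i$ above the
\emph{expected} value $\frac12$. Does comparison with the sample mean always
make the count more predictable than a binomial variable? And how predictable
can it become?

Some assumption is needed for a positive answer to the first question
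(Remark~\ref{Rneed}). We show that convexity and symmetry suffice, and that
independence plays no role. Let $\cL_n$ be the class of random vectors in
$\bbR^n$ having a log-concave density that is invariant under permutations of
the coordinates. It contains all i.i.d.\ samples from a log-concave density,
and also the uniform random point in any permutation invariant convex body.
Let $B_{n,p}$ denote a random variable with
\begin{align}\label{bnp}
B_{n,p}-1\sim\Bin(n-2,p);
\end{align}
it has the same range as $W_n$. Our main result says that the distribution
functions of $W_n$ and $B_{n,p}$ cross at most once. The proofs are in
Section~\ref{Spf} and Appendix~\ref{App}.

\begin{theorem}\label{T1}
Let $X\in\cL_n$, $0<p<1$ and $2\le k\le n-2$. Then
\begin{align}\label{t1}
\P(W_n<k)\ge\P(B_{n,p}<k)\implies \P(W_n\le k)\ge\P(B_{n,p}\le k).
\end{align}
\end{theorem}

For all such $n$ and $k$ there is an $X\in\cL_n$ with equality on both sides
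of \eqref{t1} when $p=1-k/n$; see Example~\ref{Eequal}.

\begin{corollary}\label{C1}
Let $X\in\cL_n$, and define $p$ by $\E W_n=1+(n-2)p$.
\begin{enumerate}
\item[\textup{(i)}] $\E\psi(W_n)\le\E\psi(B_{n,p})$ for every convex function
$\psi$. In particular, $\Var W_n\le(n-2)p(1-p)\le(n-2)/4$, and
\begin{align}\label{tail}
\P\bigl(|W_n-\E W_n|\ge t\bigr)\le2e^{-2t^2/(n-2)},\qquad t\ge0.
\end{align}
\item[\textup{(ii)}] $\P(X_1>\bX,\dots,X_j>\bX)\le\P(X_1>\bX)^j$ for
$1\le j\le n$.
\item[\textup{(iii)}] If also $(X_i-\bX)_{i=1}^n\eqd(\bX-X_i)_{i=1}^n$, then
\begin{align}\label{peak}
\P\bigl(|W_n-\tfrac n2|\ge t\bigr)\le\P\bigl(|B_{n,1/2}-\tfrac n2|\ge t\bigr),
\qquad t\ge0.
\end{align}
\end{enumerate}
\end{corollary}

The variance bound is asymptotically sharp. At the other extreme, dependence
can make the variance much smaller than $n$, but only down to a definite
power of $n$.

\begin{theorem}\label{T2}
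As $n\to\infty$,
\begin{align}\label{t2a}
\sup_{X\in\cL_n}\Var W_n=\bigl(\tfrac14+o(1)\bigr)n.
\end{align}
Moreover, there are constants $c,C>0$ such that, for all sufficiently
large $n$,
\begin{align}\label{t2b}
cn^{2/3}\le\inf_{X\in\cL_n}\Var W_n\le Cn^{2/3}.
\end{align}
\end{theorem}

\begin{remark}\label{Rearlier}
The closest earlier results that we know concern two particular
distributions. For independent uniform $X_i$, Theorem~\ref{T1} follows from
\cite{JS}. Indeed, the Eulerian polynomials have only real roots
\cite{Petersen}, so $\P(W_n=k)/\binom{n-2}{k-1}$ is log-concave in $k$ by
Newton's inequalities. Corollary~\ref{C1}(i) is then a case of Hoeffding's
theorem on sums of independent indicators \cite{Hoeffding}.

For i.i.d.\ normal $X_i$, finding the distribution of $W_n$ is known as
Youden's demon problem. It is equivalent to a version of Sylvester's problem
\cite{FNP}, and an integral formula is known \cite{Kuchelmeister,KP}. Chan,
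Kalai, Narayanan, Ter-Saakov and White \cite{Chan} proved that
$\P(W_n=k)/\binom nk$ is log-concave in this case, which gives the analogue of
\eqref{t1} with $\Bin(n,p)$ in place of $B_{n,p}$. They also showed that
their conclusion fails for some i.i.d.\ samples that are not log-concave.

Theorem~\ref{T1} cannot be proved along these lines. For every large $n$,
Example~\ref{Enot} gives an i.i.d.\ log-concave sample for which not even the
sequence $\P(W_n=k)$ is log-concave.
\end{remark}

\begin{remark}\label{Rneed}
For a fixed distribution the asymptotics are classical, see \cite{David} for
the normal case and \cite{Ghosh} in general. If the $X_i$ are i.i.d.\ with
mean $\mu$, finite variance, and a density $f_0$ that is continuous and
positive at $\mu$, then
\begin{align}\label{clt}
\frac{W_n-n\P(X_1>\mu)}{\sqrt n}\overset{\mathrm d}{\longrightarrow}
N\Bigl(0,\Var\bigl(\indic{X_1>\mu}-f_0(\mu)X_1\bigr)\Bigr).
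\end{align}
The limiting variance is arbitrarily large if $f_0$ has a high narrow peak at
$\mu$, so log-concavity cannot be dropped from our results. Nor can
exchangeability. If the $X_i$ are independent centred normal variables and
$\Var X_1\to\infty$ with the other variances fixed, then $W_n$ is in the limit
$1$ or $n-1$ with equal probabilities.
\end{remark}

\section{Preliminaries}\label{Sprel}

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Integrating out some variables of a log-concave function gives a
log-concave function (Pr\'ekopa \cite{Prekopa}).
\item[(F2)] A real random variable with a log-concave density exceeds its
expectation with probability between $1/e$ and $1-1/e$ (Gr\"unbaum's
inequality, see \cite{LV}).
\item[(F3)] The Kolmogorov distance $K_m$ between the empirical and the true
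distribution of $m$ i.i.d.\ variables satisfies
$\P(\sqrt mK_m>t)\le2e^{-2t^2}$ (the Dvoretzky--Kiefer--Wolfowitz inequality
\cite{Massart}).
\end{enumerate}

Let $X\in\cL_n$. By (F1), the vector $(X_i-\bX)_{i=1}^n$ has a log-concave and
permutation invariant density $g$ on
$H:=\{y\in\bbR^n:\sum_iy_i=0\}$. Every such density $g$ occurs, as is seen by
adding one independent normal variable to all coordinates. We may therefore
specify examples by giving $g$. Since $X_1-\bX$ is log-concave with mean $0$,
(F2) yields
\begin{align}\label{mean}
n/e\le\E W_n\le(1-1/e)n.
\end{align}

As in \cite{JS}, we work with the gaps of the sample, but we sort in
decreasing order, $X_{[1]}\ge\dots\ge X_{[n]}$. Let
$\gD_j:=X_{[j]}-X_{[j+1]}$ for $1\le j\le n-1$. The decreasing vector
$y=y(\gd)\in H$ with given gaps $\gd\in[0,\infty)^{n-1}$ is
\begin{align}\label{y}
y_i=\sum_{j=1}^{n-1}\Bigl(\indic{j\ge i}-\frac jn\Bigr)\gd_j .
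\end{align}
Thus $\gD$ has a log-concave density $f(\gd)$ proportional to $g(y(\gd))$.
Taking $i=k+1$ in \eqref{y} gives the criterion of \cite[Section~3]{JS}:
\begin{align}\label{crit}
W_n\le k\iff\sum_{j\le k}j\gD_j\ge\sum_{j>k}(n-j)\gD_j .
\end{align}
The partial sums of $y$ are, for $1\le i\le n-1$,
\begin{align}\label{L}
L_i(\gd):=y_1+\dots+y_i=\sum_{j=1}^{n-1}G_{ij}\gd_j,
\qquad G_{ij}:=\min(i,j)-\frac{ij}n>0 .
\end{align}
If $L_i(\gd')\le L_i(\gd)$ for all $i$, then $y(\gd')$ is majorized by
$y(\gd)$, and hence is a convex combination of permutations of $y(\gd)$
\cite{MOA}. Since $g$ is log-concave and permutation invariant,
\begin{align}\label{schur}
L_i(\gd')\le L_i(\gd)\text{ for all }i\implies f(\gd')\ge f(\gd).
\end{align}

\section{Proofs}\label{Spf}

We first reduce Theorem~\ref{T1} to a problem in two dimensions. Fix $k$ with
$2\le k\le n-2$, let $\ell:=n-k$, and define the linear forms
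\begin{align}\label{AD}
A_+:=\sum_{j<k}\frac jk\gd_j,\qquad
A_-:=\sum_{j>k}\frac{n-j}{\ell}\gd_j,\qquad
D:=A_++\gd_k+A_-=\frac n{k\ell}L_k .
\end{align}
Here $D$ is the distance between the mean of the $k$ largest numbers and the
mean of the $\ell$ smallest. Define the random variables
\begin{align}\label{ST}
S:=A_+(\gD)/D(\gD),\qquad T:=A_-(\gD)/D(\gD).
\end{align}
Almost surely $S,T>0$ and $S+T<1$. By \eqref{y}, we have
$y_k=\ell D/n-A_+$ and $y_{k+1}=A_--kD/n$. Hence, up to null sets,
\begin{align}\label{events}
\{W_n<k\}=\{S>1-k/n\},\qquad\{W_n>k\}=\{T>k/n\}.
\end{align}

The next lemma applies (F1) in logarithmic coordinates. This device is known
from the theory of unconditional convex bodies \cite{BL,CFM}, and it has been
used on chambers of reflection groups in \cite{BK}, building on \cite{BF}. The
point here is that it still works when the coordinate $\gd_k$ is replaced
by $D$.

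\begin{lemma}\label{LF}
For $X\in\cL_n$, the function $F(s,t):=\P(S\le s,\,T\le t)$ has the following
properties.
\begin{enumerate}
\item[\textup{(i)}] $F(\lambda s,t)\ge\lambda^{k-1}F(s,t)$ and
$F(s,\lambda t)\ge\lambda^{\ell-1}F(s,t)$ for $s,t>0$ and $0<\lambda\le1$.
\item[\textup{(ii)}] $\log F(e^\sigma,e^\tau)$ is a concave function of
$(\sigma,\tau)\in\bbR^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the coordinates $z_k:=D$ and $z_j:=\gd_j$ for $j\ne k$. This linear change
of variables has determinant $1$. It turns $f$ into a log-concave density $h$
on $(0,\infty)^{n-1}$ that vanishes outside the cone
\begin{align*}
\cC:=\{z\in(0,\infty)^{n-1}:A_+(z)+A_-(z)\le z_k\}.
\end{align*}
Each $L_i$ has non-negative coefficients also as a linear form in $z$. Indeed,
the coefficient of $z_k$ is $G_{ik}$, and that of $z_j$ with $j<k$ is
\begin{align*}
G_{ij}-\frac jkG_{ik}=\min(i,j)-\frac jk\min(i,k)\ge0.
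\end{align*}
The case $j>k$ follows by the symmetry $G_{n-i,n-j}=G_{ij}$. Thus
\eqref{schur} gives
\begin{align}\label{mono}
z,z'\in\cC\text{ and }z'_j\le z_j\text{ for all }j\implies h(z')\ge h(z).
\end{align}
We have
\begin{align}\label{Fint}
F(s,t)=\int h(z)\,\indic{A_+(z)\le sz_k,\ A_-(z)\le tz_k}\dd z .
\end{align}

(i) In the integral for $F(\lambda s,t)$, substitute $\lambda z_j$ for $z_j$
for all $j<k$. The Jacobian is $\lambda^{k-1}$, and the indicator becomes the
one in \eqref{Fint}. The substitution maps $\cC$ into itself, so by
\eqref{mono} it does not decrease $h$. This proves the first inequality. The
second is obtained in the same way, using the $\ell-1$ indices $j>k$.

(ii) Let $z,z'\in\cC$ and $0<\lambda<1$. The coordinatewise geometric mean
$z^{1-\lambda}(z')^\lambda$ lies in $\cC$ by H\"older's inequality, and it is
at most the arithmetic mean. By \eqref{mono} and log-concavity,
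\begin{align*}
h\bigl(z^{1-\lambda}(z')^\lambda\bigr)\ge h\bigl((1-\lambda)z+\lambda z'\bigr)
\ge h(z)^{1-\lambda}h(z')^\lambda .
\end{align*}
Hence $\zeta\mapsto h(e^\zeta)$ is log-concave, where
$e^\zeta:=(e^{\zeta_j})_j$. After the substitution $z=e^\zeta$, the integrand
in \eqref{Fint} for $F(e^\sigma,e^\tau)$ is
\begin{align*}
h(e^\zeta)\,e^{\sum_j\zeta_j}\,
\indic{\log A_+(e^\zeta)\le\sigma+\zeta_k,\ \log A_-(e^\zeta)\le\tau+\zeta_k}.
\end{align*}
The functions $\log A_\pm(e^\zeta)$ are convex, so this is log-concave in
$(\zeta,\sigma,\tau)$. The result follows by (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{LF}, we may apply Lemma~\ref{LA} in the appendix with $a=k-1$,
$b=\ell-1$, $\theta=k/n$ and $N=B_{n,p}-1$. By \eqref{events}, its conclusion
is \eqref{t1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
If $p\in\{0,1\}$, then $W_n=B_{n,p}$ is constant, so we assume $0<p<1$. Let
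$d_k:=\P(W_n\le k)-\P(B_{n,p}\le k)$ for $1\le k\le n-2$. By
Theorem~\ref{T1}, once this sequence is non-negative it remains so.

(i) Since the expectations agree, $\sum_kd_k=0$. Let $k_0$ be the first index
with $d_{k_0}\ge0$, and let $s_k:=\psi(k+1)-\psi(k)$, a non-decreasing
sequence. Summation by parts gives
\begin{align*}
\E\psi(B_{n,p})-\E\psi(W_n)=\sum_ks_kd_k=\sum_k(s_k-s_{k_0})d_k\ge0 .
\end{align*}
The choice $\psi(x)=x^2$ gives the variance bound. The choice
$\psi(x)=e^{\lambda x}$ and the usual Chernoff argument for the binomial
distribution give \eqref{tail}.

(ii) By exchangeability, the left-hand side is $\E\binom{W_n}j/\binom nj$. The
function $\binom xj$ is convex on the non-negative integers, so
$\E\binom{W_n}j\le\E\binom{B_{n,p}}j$. The latter is the $j$th elementary
symmetric polynomial in the $n$ numbers $1,0,p,\dots,p$. By Maclaurin's
inequality it is at most $\binom nj(\E W_n/n)^j$.

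(iii) Now $W_n\eqd n-W_n$, so $p=\frac12$ and $d_{n-1-k}=-d_k$. If $d_k>0$ for
some $k<n/2$, then $n-1-k\ge k$ and thus $d_{n-1-k}\ge0$, a contradiction.
Hence $d_k\le0$ for all $k<n/2$, which by symmetry is \eqref{peak}.
\end{proof}

\begin{proof}[Proof of \eqref{t2a}]
The upper bound is in Corollary~\ref{C1}(i). For the lower bound, let the $X_i$
be i.i.d.\ with density $\frac12e^{-|x|}$. Then $\E W_n=n/2$, and the variance
in \eqref{clt} is $\frac14-\frac12+\frac12=\frac14$. By Fatou's lemma,
$\liminf\Var W_n/n\ge\frac14$.
\end{proof}

For the lower bound in \eqref{t2b}, we show that convexity forces $n^{2/3}$
consecutive central order statistics to behave, with probability bounded
below, like a uniform sample.

\begin{proof}[Proof of the lower bound in \eqref{t2b}]
Let $X\in\cL_n$, and define
\begin{gather*}
m:=\lfloor n^{2/3}\rfloor,\qquad r:=\lfloor\E W_n-m/2\rfloor,\\
I:=\{j:n/4\le j\le3n/4\},\qquad J:=\{r,\dots,r+m\}.
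\end{gather*}
Throughout, $n$ is larger than a suitable absolute constant; in particular
$J\subset I$ by \eqref{mean}. Let $w(\gd):=\sum_{j\in J}\gd_j$,
$R(\gd):=\sum_{j\in I}\gd_j$ and $i^*:=\min(i,n-i)$. Since
$nG_{ij}=\min\bigl(i(n-j),j(n-i)\bigr)$,
\begin{align}\label{G}
i^*/4\le G_{ij}\le3i^*/4,\qquad 1\le i\le n-1,\ j\in I .
\end{align}

\emph{Step 1: the window is usually short.}
Let $E:=\{\gd:w(\gd)\ge24mR(\gd)/n\}$. Let $\Psi$ be the linear map that halves
$\gd_j$ for $j\in J$, multiplies $\gd_j$ by $1+4m/n$ for $j\in I\setminus J$,
and fixes the other coordinates. For $\gd\in E$, \eqref{G} gives
\begin{align*}
L_i(\Psi\gd)-L_i(\gd)\le-\frac{i^*}8w(\gd)+\frac{3i^*m}nR(\gd)\le0 .
\end{align*}
By \eqref{schur}, $1\ge\P(\gD\in\Psi E)\ge\det\Psi\cdot\P(\gD\in E)$. Moreover,
\begin{align*}
\det\Psi=2^{-m-1}(1+4m/n)^{|I|-m-1}=e^{(2-\log2+o(1))m}\ge2 .
\end{align*}
Thus $\P(\gD\in E)\le\frac12$. Since $n\ge m^{3/2}$, it follows that with
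probability at least $\frac12$,
\begin{align}\label{good}
R(\gD)/w(\gD)\ge\sqrt m/24 .
\end{align}

\emph{Step 2: the points in a short window are nearly uniform.}
Normalize the sample by $x_i:=(X_{[i]}-X_{[r+m+1]})/w(\gD)$, so that $x_r=1$
and $x_{r+m+1}=0$. This does not change $W_n$. The gap vector of $x$ has, on
the hyperplane $w=1$, a density proportional to
$\tilde f(\gd):=\int_0^\infty t^{n-2}f(t\gd)\dd t$. By \eqref{schur} and a
change of variables, for $\varepsilon\ge0$,
\begin{align}\label{tf}
L_i(\gd')\le(1+\varepsilon)L_i(\gd)\text{ for all }i
\implies\tilde f(\gd')\ge(1+\varepsilon)^{-(n-1)}\tilde f(\gd).
\end{align}
Condition on all coordinates of $x$ except $v:=(x_{r+1},\dots,x_{r+m})$. They
determine $R/w$, and we assume that \eqref{good} holds. Let $\Q$ be the law of
$m$ independent uniform variables on $[0,1]$ sorted in decreasing order. The
conditional law of $v$ has a density $\psi$ with respect to $\Q$, and $\psi$
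is proportional to $\tilde f$.

We have $L_i=\sum_{j}(\indic{j\le i}-i/n)x_j$, and for $j\in I$ the coefficient
of $x_j$ is at most $4i^*/n$ in absolute value. Hence replacing $v$ by $v'$
changes $L_i$ by at most $4i^*\|v-v'\|_1/n$. On the other hand,
$L_i\ge i^*\sqrt m/96$ by \eqref{G} and \eqref{good}. Thus \eqref{tf} yields,
for all $v$ and $v'$,
\begin{align}\label{lip}
\psi(v')\ge\exp\bigl(-384\|v-v'\|_1/\sqrt m\bigr)\,\psi(v).
\end{align}
Let $v^0_i:=1-i/m$ and $\xi(v):=\sqrt m\max_i|v_i-v^0_i|$. Then
$\|v-v^0\|_1\le\sqrt m\,\xi(v)$, so by \eqref{lip},
\begin{align*}
e^{-384\xi(v)}\psi(v^0)\le\psi(v)\le e^{384\xi(v)}\psi(v^0).
\end{align*}
By (F3), $\Q(\xi>t)\le2e^{-2t^2}$. Integrating the second inequality therefore
gives $\psi(v^0)\ge c$, and then the first gives
\begin{align}\label{psi}
\psi(v)\ge c\quad\text{whenever }\xi(v)\le2.
\end{align}

\emph{Step 3: the count fluctuates.}
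Keep the conditioning. Let $\bx$ be the mean of $x$, and $\bx_0$ its value when
$v=v^0$. If $\xi(v)\le2$, then $|\bx-\bx_0|\le2\sqrt m/n\le2/m$, and hence
\begin{align*}
W_n&\le r+\#\{i:v_i>\tfrac12-\tfrac2m\}&&\text{if }\bx_0\ge\tfrac12,\\
W_n&\ge r+\#\{i:v_i>\tfrac12+\tfrac2m\}&&\text{if }\bx_0<\tfrac12 .
\end{align*}
Under $\Q$, the two counts are $\Bin(m,\frac12\pm\frac2m)$. By the central
limit theorem, the first is at most $m/2-\sqrt m/4$ with probability at least
$0.3$, and the second is at least $m/2+\sqrt m/4$ with probability at least
$0.3$. Also $\Q(\xi>2)<0.01$. In both cases, \eqref{psi} shows that
$|W_n-r-m/2|\ge\sqrt m/4$ with conditional probability at least $c$. Since
\eqref{good} has probability at least $\frac12$ and $|r+m/2-\E W_n|\le1$, we
obtain $\Var W_n\ge cm$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{t2b}]
Now let $r:=\lfloor(n-n^{2/3})/2\rfloor$ and $m:=n-2r$, so that
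$n^{2/3}\le m<n^{2/3}+2$. Take
\begin{align}\label{gmin}
g(y)\propto\exp\Bigl(-2\max_{|K|=r}\Bigl|\sum_{i\in K}y_i\Bigr|\Bigr),
\qquad y\in H,
\end{align}
where $K$ ranges over subsets of $\{1,\dots,n\}$. The maximum is a permutation
invariant norm on $H$, so this defines an element of $\cL_n$. For decreasing
$y$ the maximum is $\max(L_r,L_{n-r})$. With $\Lambda:=L_{n-r}-L_r$, we get
from \eqref{L}
\begin{align*}
f(\gd)\propto e^{-L_r-L_{n-r}-|\Lambda|}
=e^{-|\Lambda|}\prod_{j=1}^{n-1}e^{-\min(j,r,n-j)\gd_j}.
\end{align*}
Let $\Q$ be the law under which the $\gD_j$ are independent exponential
variables with rates $\min(j,r,n-j)$. Then
$\mathrm d\P/\mathrm d\Q=e^{-|\Lambda|}/\E_\Q e^{-|\Lambda|}$.

Let $w:=X_{[r]}-X_{[n-r+1]}$, and translate the sample so that these two order
statistics are $\pm w/2$. Under $\Q$, the $m$ points between them may be
represented, apart from their order, as $wV_1,\dots,wV_m$ with $V_i$ i.i.d.\
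uniform on $[-\frac12,\frac12]$. The variables
\begin{align*}
\Gamma_+:=\sum_{j<r}j\gD_j,\qquad\Gamma_-:=\sum_{j>n-r}(n-j)\gD_j,\qquad rw
\end{align*}
have Gamma distributions with shapes $r-1$, $r-1$ and $m+1$. They are
independent of each other and of $V=(V_i)_1^m$. The mean $\bx$ of the
translated sample satisfies $n\bx=\Gamma_+-\Gamma_-+mw\bV$, where $\bV$ is the
mean of the $V_i$. Consequently,
\begin{align}\label{Lam}
\Lambda=mw\bV-m\bx=\frac{2r}n\,mw\bV-\sigma\,\frac{\Gamma_+-\Gamma_-}{\sqrt n},
\qquad\sigma:=\frac m{\sqrt n}\to\infty .
\end{align}
By the local limit theorem for densities \cite[Section XV.5]{Feller}, the
$\Q$-density of $(\Gamma_+-\Gamma_-)/\sqrt n$ converges uniformly to the
standard normal density. Hence, given $(w,V)$, the $\Q$-density of $\Lambda$
is at most $C/\sigma$ everywhere, and it is at least $c/\sigma$ on $[-1,1]$ if
$|mw\bV|\le\sigma$. The last event has $\Q$-probability $1-o(1)$, because
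$\E_\Q(mw\bV)^2=O(m^3/n^2)=O(1)$. Thus $\E_\Q e^{-|\Lambda|}\ge c/\sigma$, and
for every function $\chi\ge0$,
\begin{align}\label{dom}
\E\chi(w,V,\Lambda)\le C\,\E_\Q\int_{-\infty}^\infty\chi(w,V,t)e^{-|t|}\dd t .
\end{align}

Let $\eta:=\bx/w$, which equals $\bV-\Lambda/(mw)$ by \eqref{Lam}. Let $K_m$ be
the Kolmogorov distance for $V_1,\dots,V_m$. Since
$\E_\Q w^{-4}=O(n^4/m^4)$, \eqref{dom} and (F3) give
\begin{align}\label{mom}
\E\eta^4\le C\bigl(m^{-2}+n^4m^{-8}\bigr)\le Cm^{-2},\qquad\E K_m^2\le C/m .
\end{align}
If $|\eta|<\frac12$, then $W_n=r+\#\{i:V_i>\eta\}$, and thus
$|W_n-n/2|\le mK_m+m|\eta|$. Otherwise $|W_n-n/2|\le n/2\le2n\eta^2$. By
\eqref{mom},
\begin{align*}
\Var W_n\le2m^2\E K_m^2+2m^2\E\eta^2+4n^2\E\eta^4
\le C\Bigl(m+\frac{n^2}{m^2}\Bigr)\le Cn^{2/3}.
\end{align*}
This completes the proof of Theorem~\ref{T2}.
\end{proof}

\section{Application in voting theory, and examples}\label{Svoting}

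In approval voting, a ballot is an arbitrary subset of the $n$ candidates. Let
$X_i$ be the utility of candidate $i$ to a given voter. It is shown in
\cite[Section~4]{JS} that if her beliefs about the other votes are symmetric in
the candidates, and near-ties among three or more candidates can be neglected,
then she does best by approving the candidates with $X_i>\bX$. Her ballot then
has length $W_n$.

Our results describe this length without a specific model for the utilities.
They may be skew and dependent, provided that $X\in\cL_n$. By \eqref{mean} and
Corollary~\ref{C1}:
\begin{quote}
\emph{The expected number of approved candidates is between $n/e$ and
$(1-1/e)n$, and the standard deviation is at most $\frac12\sqrt{n-2}$.}
\end{quote}
More precisely, the length varies no more, in the convex order, than that of
the following ballot with the same expected length: approve the best candidate,
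reject the worst, and toss a $p$-coin for each of the others.

Corollary~\ref{C1}(iii) also has a statistical use. The sign test for symmetry
about an unknown centre, estimated by $\bX$, rejects when $|W_n-n/2|$ is large.
This test is not distribution-free, even asymptotically \cite{Gastwirth}. By
\eqref{peak}, critical values computed from $B_{n,1/2}$ are valid at every
sample size $n\ge3$, for every symmetric log-concave density.

\begin{example}\label{Eequal}
Let $2\le k\le n-2$, $\ell:=n-k$ and
\begin{align*}
g(y)\propto\exp\Bigl(-\max_{|K|=k}\sum_{i\in K}y_i\Bigr),\qquad y\in H.
\end{align*}
Then $f\propto e^{-L_k}$. By \eqref{AD}, the variables $A_+$, $\gD_k$ and $A_-$
are independent Gamma variables with a common scale and shapes $k-1$, $1$ and
$\ell-1$. Hence $S$ and $1-T$ are jointly distributed as the $(k-1)$th and
$k$th smallest of $n-2$ independent uniform variables on $[0,1]$. With
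$p:=1-k/n$, \eqref{events} gives
\begin{align*}
\P(W_n<k)=\P(B_{n,p}<k),\qquad\P(W_n>k)=\P(B_{n,p}>k),
\end{align*}
so there is equality on both sides of \eqref{t1}.

If $n=2k$, then $g(-y)=g(y)$. Under the assumptions of
Corollary~\ref{C1}(iii), \eqref{peak} says that the mean lies between the two
middle observations with probability
\begin{align}
\P(W_{2k}=k)\ge\binom{2k-2}{k-1}4^{1-k},
\end{align}
and the example shows that this bound is attained for every $k\ge2$. For $n=4$
the bound is $1/2$. The values found in \cite{JS} are $2/3$ for uniform
variables and $0.649\ldots$ for normal ones.
\end{example}

\begin{example}\label{Enot}
Let $n$ be large and $\lambda:=2n/5-1$. Let the $X_i$ be i.i.d.\ with the
log-concave density proportional to $e^{-\chi(x)}$, where
$\chi(x):=\max(\lambda x,-x)$. Then
\begin{align}\label{gex}
g(y)\propto\int_{-\infty}^\infty\exp\Bigl(-\sum_{i=1}^n\chi(y_i-t)\Bigr)\dd t .
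\end{align}
The sum is piecewise linear in $t$, with slope $n(1-2j/5)$ where exactly $j$ of
the $y_i$ exceed $t$. For $y=y(\gd)$ its minimum is therefore at $t=y_3$, and
equals
\begin{align*}
\kappa(\gd):=\lambda\gd_1+2\lambda\gd_2+\sum_{j\ge3}(n-j)\gd_j .
\end{align*}
All slopes have absolute values between $n/5$ and $n^2$, so the integral in
\eqref{gex} lies between $2n^{-2}e^{-\kappa}$ and $10n^{-1}e^{-\kappa}$. Hence
the probability of any event for $\gD$ is within a factor $5n$ of its
probability under the law $\Q$ with density proportional to $e^{-\kappa}$.

Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, and let
$q:=1/(1+\lambda)=5/(2n)$. By \eqref{crit}, with all sums ending at $j=n-1$,
\begin{align*}
\Q(W_n=1)&=\P\Bigl(\xi_1\ge\frac{n-2}2\xi_2+\lambda\sum_{j\ge3}\xi_j\Bigr)
=\frac2nq^{n-3},\\
\Q(W_n\le2)&=\P\Bigl(\xi_1+\xi_2\ge\lambda\sum_{j\ge3}\xi_j\Bigr)
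=\bigl(1+(n-3)(1-q)\bigr)q^{n-3}\le nq^{n-3},\\
\Q(W_n\le3)&\ge\P\Bigl(\frac{3\xi_3}{n-3}\ge\sum_{j\ge4}\xi_j\Bigr)
=\Bigl(\frac3n\Bigr)^{n-4}.
\end{align*}
Since $3/n=\frac65q$, it follows that
\begin{align}
\frac{\P(W_n=1)\P(W_n=3)}{\P(W_n=2)^2}\ge n^{-C}\Bigl(\frac65\Bigr)^n
\to\infty .
\end{align}
Thus the distribution of $W_n$ is not log-concave for large $n$. We do not know
whether it is unimodal for every $X\in\cL_n$.
\end{example}

\appendix
\section{An inequality for bivariate distribution functions}\label{App}

It remains to prove the two-dimensional inequality behind Theorem~\ref{T1}. It
uses nothing about $(S,T)$ beyond the conclusions of Lemma~\ref{LF}.

\begin{lemma}\label{LA}
Let $a,b\ge1$ be integers, and let $S,T>0$ be random variables with $S+T<1$.
Suppose that $F(s,t):=\P(S\le s,\,T\le t)$ satisfies
\begin{align}\label{la0}
F(\lambda s,t)\ge\lambda^aF(s,t),\qquad F(s,\lambda t)\ge\lambda^bF(s,t)
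\end{align}
for $s,t>0$ and $0<\lambda\le1$, and that
$\Phi(\sigma,\tau):=\log F(e^\sigma,e^\tau)$ is concave on $\bbR^2$. Let
$\theta,p\in(0,1)$ and $N\sim\Bin(a+b,p)$. Then
\begin{align}\label{la}
\P(S>1-\theta)\ge\P(N<a)\implies\P(T>\theta)\le\P(N>a).
\end{align}
\end{lemma}

\begin{proof}
We let both $\theta$ and $p$ vary. Define
\begin{align*}
u(\theta)&:=\P(S>1-\theta),&v(\theta)&:=\P(T>\theta),&
\gf(\theta)&:=F(1-\theta,\theta),\\
u_0(p)&:=\P(N<a),&v_0(p)&:=\P(N>a),&\gf_0(p)&:=\tbinom{a+b}ap^a(1-p)^b .
\end{align*}
Since $S+T<1$,
\begin{align}\label{add}
F(1-\theta,t)=1-u(\theta)-v(t),\qquad\theta\le t<1 .
\end{align}
In particular, $u+\gf+v=1=u_0+\gf_0+v_0$.

By \eqref{la0} and $F(1,1)=1$, the function $\Phi$ is finite. It is
non-decreasing in its two variables, with Lipschitz constants $a$ and $b$.
Hence $u$, $v$ and $\gf$ are locally Lipschitz on $(0,1)$, and
$\log\gf(\theta)=\Phi(\log(1-\theta),\log\theta)$ is concave. Since $\gf$ tends
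to $0$ at both endpoints, it has a maximum point $\theta_*$, and it is
non-increasing on $[\theta_*,1)$. The function $\gf_0$ is strictly increasing
up to $p_*:=a/(a+b)$, and then strictly decreasing. Let
\begin{align*}
M:=\gf(\theta_*)/\gf_0(p_*).
\end{align*}

\emph{Step 1: a monotone function.}
For $\alpha,\beta,\rho>0$, let
\begin{align*}
J(\alpha,\beta,\rho):=(\alpha+\beta)\log\nu-\alpha\log\rho,
\qquad\nu:=\frac{\alpha\rho+\beta}{\alpha+\beta}.
\end{align*}
Then
\begin{align}\label{dJ}
\frac{\partial J}{\partial\alpha}=\log\frac\nu\rho+\frac\rho\nu-1,\qquad
\frac{\partial J}{\partial\beta}=\log\nu+\frac1\nu-1,\qquad
\frac{\partial J}{\partial\rho}=\frac\alpha\nu-\frac\alpha\rho .
\end{align}
Thus $J$ is non-decreasing in $\alpha$ and in $\beta$, and strictly decreasing
in $\rho\in(0,1]$. Furthermore, for $0<\theta<1$,
\begin{align}\label{maxJ}
\max_{0<x<1}\Bigl(\frac{1-x}{1-\theta}\Bigr)^\alpha
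\Bigl(\frac x\theta\Bigr)^\beta=e^{J(\alpha,\beta,\rho)}
\quad\text{with}\quad\rho=\frac{\beta(1-\theta)}{\alpha\theta},
\end{align}
and the maximum is attained only at $x=\beta/(\alpha+\beta)$. Taking
$(\alpha,\beta,\theta)=(a,b,1-q)$, we obtain
\begin{align}\label{J0}
\frac{\gf_0(p_*)}{\gf_0(q)}=e^{J(a,b,\rho_0(q))},
\qquad\rho_0(q):=\frac{bq}{a(1-q)} .
\end{align}
Define the increasing function $V$ on $[0,\gf_0(p_*)]$ by
$V(\gf_0(q))=v_0(q)$ for $0\le q\le p_*$. We have $v_0'=b\gf_0/(1-q)$ and
$\gf_0'=\gf_0\cdot\bigl(a/q-b/(1-q)\bigr)$. For $0<q<p_*$ we therefore have
$\rho_0(q)<1$ and
\begin{align}\label{V}
V'(\gf_0(q))=\frac{\rho_0(q)}{1-\rho_0(q)} .
\end{align}

\emph{Step 2: a differential inequality.}
The function $\tilde v(\theta):=MV(\gf(\theta)/M)$ is non-negative and
non-increasing on $[\theta_*,1)$. We claim that $-v'\le-\tilde v'$ almost
everywhere on this interval.

Fix $\theta>\theta_*$ at which $v$, $\gf$ and $\tilde v$ are differentiable. Let
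$(\alpha,\beta)$ be a supergradient of $\Phi$ at
$(\log(1-\theta),\log\theta)$. Then $0\le\alpha\le a$, $0\le\beta\le b$, and
\begin{align}\label{super}
F(s,t)\le\gf(\theta)\Bigl(\frac s{1-\theta}\Bigr)^\alpha
\Bigl(\frac t\theta\Bigr)^\beta,\qquad s,t>0,
\end{align}
with equality at $(1-\theta,\theta)$. Compare the derivatives of the two sides
at this point, first along the line $s+t=1$, and then in the direction of
increasing $t$, using \eqref{add}. This gives
\begin{align}\label{der}
\frac{\gf'(\theta)}{\gf(\theta)}=\frac\beta\theta-\frac\alpha{1-\theta},
\qquad-v'(\theta)\le\frac\beta\theta\gf(\theta).
\end{align}
If $\beta=0$, the claim is immediate. Let $\beta>0$. Since $\gf'(\theta)\le0$,
we have $\alpha>0$, and the number $\rho$ in \eqref{maxJ} is at most $1$. If
$\rho=1$, then the unique maximum point in \eqref{maxJ} is $x=\theta$, and
\eqref{super} gives $\gf(\theta_*)<\gf(\theta)$, which is impossible. Hence
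$\rho<1$ and $\gf'(\theta)<0$. In particular $\gf(\theta)<\gf(\theta_*)$, so
$\gf(\theta)=M\gf_0(q)$ for a unique $q\in(0,p_*)$. By \eqref{J0},
\eqref{super}, \eqref{maxJ} and the monotonicity of $J$ in $\alpha$ and $\beta$,
\begin{align*}
J(a,b,\rho_0(q))=\log\frac{\gf(\theta_*)}{\gf(\theta)}
\le J(\alpha,\beta,\rho)\le J(a,b,\rho).
\end{align*}
Therefore $\rho\le\rho_0(q)$. Now \eqref{der} and \eqref{V} yield
\begin{align*}
-v'(\theta)\le\frac\rho{1-\rho}\,|\gf'(\theta)|
\le\frac{\rho_0(q)}{1-\rho_0(q)}\,|\gf'(\theta)|=-\tilde v'(\theta),
\end{align*}
as claimed.

Since $v$ is locally Lipschitz and $v(1-)=0$, integration over $(\theta,1)$
gives $v\le\tilde v$ on $[\theta_*,1)$. In other words, for every
$\theta\ge\theta_*$ there is $q\le p_*$ such that
\begin{align}\label{right}
\gf(\theta)=M\gf_0(q),\qquad v(\theta)\le Mv_0(q).
\end{align}
Interchange $(S,a)$ and $(T,b)$, and replace $\theta$ and $q$ by $1-\theta$ and
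$1-q$. It follows that for every $\theta\le\theta_*$ there is $q\ge p_*$ such
that
\begin{align}\label{left}
\gf(\theta)=M\gf_0(q),\qquad u(\theta)\le Mu_0(q).
\end{align}

\emph{Step 3: conclusion.}
At $\theta=\theta_*$, both \eqref{right} and \eqref{left} hold with $q=p_*$.
Hence
\begin{align*}
1=(u+\gf+v)(\theta_*)\le M\,(u_0+\gf_0+v_0)(p_*)=M .
\end{align*}
Suppose that \eqref{la} fails, so that $u(\theta)\ge u_0(p)$ and
$v(\theta)>v_0(p)$. Then $\gf(\theta)<\gf_0(p)$. If $\theta\ge\theta_*$, take
$q\le p_*$ from \eqref{right}. Since $M\ge1$, we have
$\gf_0(q)\le\gf(\theta)<\gf_0(p)$, which forces $q<p$. The ratio
$v_0(q)/\gf_0(q)$ is a polynomial in $q/(1-q)$ with non-negative coefficients,
and so it increases with $q$. Consequently,
\begin{align*}
v(\theta)\le\gf(\theta)\frac{v_0(q)}{\gf_0(q)}
<\gf_0(p)\frac{v_0(p)}{\gf_0(p)}=v_0(p),
\end{align*}
a contradiction. If $\theta\le\theta_*$, the same argument with \eqref{left}
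gives $q>p$ and $u(\theta)<u_0(p)$, again a contradiction.
\end{proof}

\end{document}
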